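# Necessary and sufficient conditions in the law of the iterated logarithm for functions of order statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wellner's law of the iterated logarithm for linear combinations of functions of order statistics is sharpened to a characterization. Suppose the score function is smooth and regularly varying, with arbitrary indices, at the ends of $(0,1)$, and the function applied to the order statistics is locally of bounded variation and monotone near the ends. Then the law holds if and only if the asymptotic variance is finite and a series governing the extreme order statistics converges. The series condition cannot be dropped. When the indices exceed $-\frac12$, the lim sup is also found for a general class of norming sequences, whether or not the variance is finite. The main tool is an almost sure approximation by Winsorized sums.

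## 1. Introduction

Wellner [20, Theorem 4] obtained a law of the iterated logarithm (LIL) for linear combinations of functions of order statistics under power bounds whose exponents leave a margin $\delta>0$. We remove the margin and, for scores with regular behavior at the ends, determine exactly when the law holds (Theorem 3). We then treat other norming sequences without assuming a finite variance (Theorem 4). Both results rest on an almost sure approximation by Winsorized sums (Theorem 1). Its proof uses moment bounds on dyadic intervals in place of the weighted empirical process estimates of [20].

Let $\xi,\xi_1,\xi_2,\dots$ be i.i.d. uniform $(0,1)$ rv's, and let $\xi_{n1}\le\dots\le\xi_{nn}$ be the order statistics of $\xi_1,\dots,\xi_n$. Put
$$N_n(t)=\#\{i\le n:\xi_i\le t\},\qquad Z_n(t)=N_n(t)-nt,\qquad w(t)=t\wedge(1-t),$$
and $p_{ni}=i/(n+1)$, $p_n=p_{n1}$. Write $Lx=\log(x\vee e)$ and $LLx=L(Lx)$. Let $g$ be left continuous on $(0,1)$ and of bounded variation on compact subintervals, with total variation measure $\nu$. For constants $c_{ni}$ approximating a Borel score function $J$, define
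$$T_n=n^{-1}\sum_{i=1}^n c_{ni}\,g(\xi_{ni}),\qquad \mu_n=n^{-1}\sum_{i=1}^n c_{ni}\,g(p_{ni}).\tag{1}$$
Set $K(t)=\int_{[1/2,t)}J\,dg$, read as $-\int_{[t,1/2)}J\,dg$ for $t<\frac12$. The asymptotic variance is $\sigma^2=\operatorname{Var}K(\xi)$, with $\sigma=\infty$ if $K\notin L^2$.

**Remark 1.** For i.i.d. observations $X,X_1,X_2,\dots$ with df $F$, take $g=F^{-1}$. Then $T_n=n^{-1}\sum c_{ni}X_{ni}$. The additional quantile terms and varying functions $g_n$ allowed in [20] are restored in Remark 2.

The case $g=F^{-1}$, $c_{ni}=p_{ni}^\rho$ shows the form of the answer. If $\rho\le0$, the LIL holds if and only if $\sigma<\infty$. In that case $T_n-\mu_n$ differs from an average of i.i.d. terms by $o(n^{-1/2})$ a.s. If $\rho>0$, the LIL holds if and only if $\sigma<\infty$ and
$$\sum_n P\big(X<-n^{\rho}(nLLn)^{1/2}\big)<\infty ,$$
and the second condition does not follow from the first.

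Other sufficient conditions for the LIL appear in Ghosh [5], Sen [14], Norvaiša and Zitikis [11] and, for trimmed statistics, Shorack [17]. The closest converse results are those of Li, Rao and Tomkins [8], for the classical norming, and of Li, Liu and Rosalsky [7], for infinite variance. They allow any Borel $g$, which we do not. However, they require $g$ to be integrable and $J$ to be Lipschitz on $[0,1]$. Unbounded scores are thus excluded, and the obstruction just described does not occur. Mason and Shorack [9] characterized asymptotic normality for regularly varying scores in terms of $K$, and Theorems 3 and 4 are almost sure counterparts of their results. The constant in Theorem 4 is modeled on the one given by Einmahl and Li [3] for i.i.d. sums. Series like our $\Sigma(\lambda)$ go back to Mori's work [10] on trimmed sums.

## 2. Almost sure bounds for integrals of the empirical df

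Fix a positive Borel function $B$ on $(0,1)$ which is *doubling*: for some constants $M\ge 1$ and $\beta\ge0$,
$$B(s)\le M B(t)\max\{w(s)/w(t),\,w(t)/w(s)\}^{\beta}\tag{2}$$
whenever $s,t$ both lie in $(0,\frac12]$ or both lie in $[\frac12,1)$. In particular, $B(s)$ and $B(t)$ are comparable when $|s-t|\le w(t)/2$. Any function that is regularly varying at both ends, and bounded away from $0$ and $\infty$ on compact subintervals, is doubling. Put
$$V(t)=\int_{[t,1-t]}B\,d\nu,\qquad 0<t\le\tfrac12 .$$

A *norming sequence* is a positive sequence $a_n$ such that $a_n/n^{1/2}$ is nondecreasing and $a_n/n^\gamma$ is nonincreasing for some finite $\gamma$. With $\ell_j=V(2^{-j})/a_{2^j}$, we shall use the condition
$$\sum_{j\ge1}\ell_j^{\,q}<\infty\quad\text{for some }q\ge2.\tag{Q}$$
The relation $V\in L^2$ is equivalent to $\sum2^{-j}V(2^{-j})^2<\infty$. It therefore implies (Q), with $q=2$, for every norming sequence.

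*Block $m$* is the set of $n$ with $2^m\le n<2^{m+1}$. We write
$$x=2^mw(t),\qquad Z_m^*(t)=\max_{n\le2^{m+1}}|Z_n(t)|,\qquad N_m^*(t)=N_{2^{m+1}}(t).$$
The letters $c,C$ denote positive nonrandom constants that may change from line to line. They do not depend on $n,m,t$.

**Lemma 1.** *For $s\ge1$ and integers $k\ge0$,*
$$\|Z_m^*(t)\|_s\le Cx^{1/2}\qquad\text{if }x\ge\tfrac14,\tag{3}$$
$$E\,N_m^*(t)^s1\{N_m^*(t)>k\}\le Cx^{k+1}\qquad\text{if }x\le1,\ t\le\tfrac12 .\tag{4}$$
*Moreover,*
$$EU(t)\le C,\qquad\text{where } U(t)=\sup_{n:\,(n+1)w(t)\ge1}\frac{|Z_n(t)|}{(nw(t)LLn)^{1/2}}.\tag{5}$$

*Proof.* The maximal form of Bernstein's inequality gives
$$P(Z_m^*\ge y)\le2\exp\{-y^2/(4x+y)\},$$
and (3) follows by integration. The bound $P(N_m^*=i)\le(2x)^i/i!$ gives (4).

For (5), let $L_m=\log(m+2)$. Then $U\le C\sup Z_m^*/(xL_m)^{1/2}$, the supremum being over $m$ with $x\ge\frac12$. If $x\ge L_m$ and $\lambda\ge4$, the $m$th ratio exceeds $\lambda$ with probability at most $2(m+2)^{-\lambda/2}$. The sum of these bounds over $m\ge 0$ is integrable over $\lambda\ge4$. If $\frac12\le x<L_m$, then by (3) the $m$th ratio has second moment at most $C/L_m\le C/x$. These bounds form a geometric series with bounded sum. ∎

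Inequality (5) is a special case of the known maximal inequality in the LIL; see Pisier [12]. The next lemma converts moment bounds at single points into almost sure convergence.

**Lemma 2.** *Assume (Q), and let $\eta>0$. Put $\phi(x)=x^{\gamma+\eta}$ for $x\le1$ and $\phi(x)=x^{1/2-\eta}$ for $x\ge1$. If $Y_m(t)\ge0$ are jointly measurable processes with $\|Y_m(t)\|_q\le CB(t)\phi(x)$, then $\int Y_m\,d\nu=o(a_{2^m})$ a.s.*

*Proof.* On the set $\{2^{-j}\le w<2^{1-j}\}$ we have $\phi(x)\le C\phi(2^{m-j})$, and the integral of $B\,d\nu$ over this set is at most $\ell_ja_{2^j}$. The definition of a norming sequence gives $a_{2^j}\phi(2^{m-j})\le2^{-\eta|m-j|}a_{2^m}$. Hence, by Minkowski's inequality,
$$\Big\|a_{2^m}^{-1}\int Y_m\,d\nu\Big\|_q\le C\sum_j2^{-\eta|m-j|}\ell_j .$$
By Young's convolution inequality, the $q$th powers of the right side are summable in $m$. ∎

Lower bounds will come from a standard variant of the Borel–Cantelli lemma.

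**Lemma 3.** *Let $(\mathcal F_i)$ be a filtration, $A_i\in\mathcal F_i$, and $F_i\in\mathcal F_{i-1}$ with $P(F_i)\ge c$. Suppose $P(A_i\mid\mathcal F_{i-1})\ge x_i$ on $F_i$, where the constants $x_i\ge0$ have infinite sum. Then $P(A_i\text{ i.o.})>0$.*

*Proof.* Let $s_k=\sum_{i\le k}x_i$. The variable $\sum_{i\le k}x_i1_{F_i}$ is at most $s_k$ and has mean at least $cs_k$. It is therefore at least $cs_k/2$ with probability at least $c/2$. Thus $P(\sum x_i1_{F_i}=\infty)\ge c/2$, and Lévy's conditional Borel–Cantelli lemma applies. ∎

## 3. Approximation by Winsorized sums

**Assumption 1 (Boundedness).** $|J|\le B$ and $|c_{ni}|\le B(p_{ni})$. For fixed integers $r_0,r_1\ge0$, we have $c_{ni}=0$ when $i\le r_0$ or $i>n-r_1$.

The choice $r_0=r_1=0$ imposes no trimming.

**Assumption 2 (Smoothness).** There are a Borel set $H\subset(0,1)$ and $0<\alpha\le1$ such that:

(a) for $t\in H$ and $|p_{ni}-t|\le w(t)/2$,
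$$|c_{ni}-J(t)|\le MB(t)\Big(\frac{|p_{ni}-t|+n^{-1}}{w(t)}\Big)^\alpha;$$

(b) $\int_{H^c}Bw^{1/2}\,d\nu<\infty$, and for $\nu$-almost every $t\notin H$ we have $c_{ni}\to J(t)$ whenever $n\to\infty$ and $p_{ni}\to t$.

The setting of [20] corresponds to $H=\emptyset$. If $|J'|\le CB/w$ and $c_{ni}=J(p_{ni})$, the mean value theorem allows $H=(0,1)$ and $\alpha=1$. Trimming a fixed number of terms does not affect this, because $nw(t)$ is bounded for the points $t$ concerned.

Let $K_n(t)=K(p_n\vee t\wedge(1-p_n))$ and $\sigma_n^2=\operatorname{Var}K_n(\xi)$. Define
$$S_{nk}=\sum_{i\le k}\big(K_n(\xi_i)-EK_n(\xi)\big)=-\int_{[p_n,1-p_n)}JZ_k\,dg.\tag{6}$$
When $K$ is integrable, put $S_n=\sum_{i\le n}(K(\xi_i)-EK(\xi))$. Note that $|K|\le V(w)$. If $V\in L^2$, Fubini's theorem gives $S_n=-\int JZ_n\,dg$ and
$$\sigma^2=\iint(s\wedge t-st)J(s)J(t)\,dg(s)\,dg(t).$$
The influence of the extremes is measured by
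$$R_n^0=B(p_n)\,\nu\big([\xi_{n,r_0+1},p_n)\big),\qquad R_n^1=B(1-p_n)\,\nu\big([1-p_n,\xi_{n,n-r_1})\big),$$
where $[s,t)$ is empty if $s\ge t$.

**Theorem 1.** *Suppose Assumptions 1 and 2 and (Q) hold, and that*
$$\nu(H^c)=0\quad\text{or}\quad\liminf a_n/(nLLn)^{1/2}>0.\tag{7}$$
*Then with probability one*
$$|n(T_n-\mu_n)-S_{nn}|\le C(R_n^0+R_n^1)+o(a_n).\tag{8}$$
*If $V\in L^2$, then also $S_{nn}-S_n=o(n^{1/2})$ a.s.*

*Proof.* We start from a discrete form of the representation used by Shorack [16]. Let $\Psi_n(k)=\sum_{i\le k}c_{ni}$. Since
$$g(\xi_{ni})-g(p_{ni})=\int\big(1\{p_{ni}\le t\}-1\{\xi_{ni}\le t\}\big)\,dg(t),$$
we have $n(T_n-\mu_n)-S_{nn}=-\int D_n\,dg$, where
$$D_n(t)=\Psi_n(N_n(t))-\Psi_n(\lfloor(n+1)t\rfloor)-J(t)Z_n(t)1_{[p_n,1-p_n)}(t).$$
We bound the integral of $|D_n|$ over $(0,\frac12]$. The other half is handled in the same way, counting observations and weights from the right.

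Let $n$ lie in block $m$, and write $u=(n+1)t$, $N=N_n(t)$ and $y=|N-u|$. Then $x<u\le2x$ and $y\le Z_m^*+1$. By (2),
$$B(p_{ni})\le Ci^{2\beta}(u\vee u^{-1})^\beta B(t),\qquad 1\le i\le n.$$
For $p_{ni}\le\frac12$ this uses $p_{ni}/t=i/u$. For $p_{ni}>\frac12$, compare both values of $B$ with $B(\frac12)$ and use $n+1<2i$. Consequently
$$|\Psi_n(k)|\le Ck^{2\beta+1}(u\vee u^{-1})^\beta B(t).\tag{9}$$
We apply Lemma 2, with $\eta=\alpha/2$, to maxima over block $m$. There are three cases.

*Case 1: $u<1$.* Here $D_n=\Psi_n(N)$. Fix an integer $k$ with $(k+1)/q-\beta\ge\gamma+\eta$. If $N>k$, then (9) gives
$$|D_n|\le CB(t)x^{-\beta}(N_m^*)^{2\beta+1}1\{N_m^*>k\}.$$
By (4), this bound has $L^q$ norm at most $CB(t)\phi(x)$, so it contributes $o(a_n)$. If $N\le k$ and $n\ge2k$, then $|D_n|\le CB(p_n)1\{t\ge\xi_{n,r_0+1}\}$. This contributes at most $CR_n^0$.

*Case 2: $u\ge1$ and $y>u/2$.* Now $N<3y$, $u<2y$ and $|Z_n|\le2y$. By (9),
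$$|D_n|\le CB(t)y^{3\beta+1}\le CB(t)(y^2/u)^{3\beta+1}\le CB(t)\{(Z_m^*+1)^2/x\}^{3\beta+1}.$$
Since $x\ge\frac12$, (3) shows that the $L^q$ norm of the last expression is at most $CB(t)$. This case contributes $o(a_n)$.

*Case 3: $u\ge1$ and $y\le u/2$.* We have
$$D_n=\pm\sum_i\big(c_{ni}-J(t)\big)+J(t)(nt-\lfloor u\rfloor),$$
where $i$ runs over the integers with $N\wedge\lfloor u\rfloor<i\le N\vee\lfloor u\rfloor$. There are at most $(y\wedge|Z_n|)+1$ of them, and each satisfies $|p_{ni}-t|\le y/(n+1)\le t/2$. Also $|nt-\lfloor u\rfloor|\le1$.

If $t\in H$, Assumption 2(a) gives
$$|D_n|\le CB(t)\{1+(Z_m^*+3)^{1+\alpha}x^{-\alpha}\}.$$
By (3), the $L^q$ norm is at most $CB(t)x^{(1-\alpha)/2}$, so the contribution is again $o(a_n)$.

If $t\notin H$, then $|D_n|\le CB(t)+|Z_n(t)|\,\omega_n(t)$. Here $\omega_n(t)$ is the largest value of $|c_{ni}-J(t)|$ in the sum, and we set $\omega_n(t)=0$ if the sum is empty or Case 3 does not hold. Lemma 2 disposes of the term $CB(t)$. The other term contributes at most
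$$(nLLn)^{1/2}\int_{H^c\cap(0,1/2]}Uw^{1/2}\omega_n\,d\nu .$$
We have $\omega_n\le CB$, and $\int_{H^c}Uw^{1/2}B\,d\nu<\infty$ a.s. by (5) and Assumption 2(b). By the Glivenko–Cantelli theorem and Assumption 2(b), almost surely $\omega_n\to0$ at $\nu$-almost every point of $H^c$. Dominated convergence and (7) show that this contribution is $o(a_n)$. Thus (8) holds.

Finally, let $V\in L^2$. The difference $S_n-S_{nn}$ is the integral of $-JZ_n\,dg$ over $(0,p_n)\cup[1-p_n,1)$. For $t<p_n$,
$$|Z_n(t)|\le2x+N_m^*1\{N_m^*>1\}+1\{\xi_{n1}\le t\}.$$
The first two terms have $L^2$ norm at most $Cx$, by (4). They contribute $o(n^{1/2})$, by Lemma 2 with $a_n=n^{1/2}$, $q=2$ and $\gamma=\eta=\frac12$. The third contributes at most $\max_{i\le n}V(w(\xi_i))$, which is $o(n^{1/2})$ a.s. because $V\in L^2$. The right end is symmetric. ∎

We next describe the fluctuations of $S_{nn}$. Define
$$\Lambda=\sup\Big\{\lambda>0:\sum_nn^{-1}\exp\Big(-\frac{\lambda^2a_n^2}{2n\sigma_n^2}\Big)=\infty\Big\},\tag{10}$$
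where $\sup\emptyset=0$ and terms with $\sigma_n=0$ vanish.

**Theorem 2.** *If $|J|\le B$ and (Q) holds, then $\limsup\pm S_{nn}/a_n=\Lambda$ a.s. If $\Lambda<\infty$, the limit set of $S_{nn}/a_n$ is a.s. $[-\Lambda,\Lambda]$.*

*Proof.* We may take $q>2$. Let $n$ lie in block $m$ and $n/2\le n'\le2n$. By (6), $|S_{n'n}-S_{nn}|$ is at most the integral of $BZ_m^*\,d\nu$ over $\{\frac14\le x\le2\}$. Hence (3) and Lemma 2 give
$$\max_{n/2\le n'\le2n}|S_{n'n}-S_{nn}|=o(a_n)\quad\text{a.s.}\tag{11}$$

We use Sakhanenko's inequality ([13]; see also [15]). It states that independent centered rv's $Y_i$ can be constructed jointly with independent centered normal rv's $Y_i'$ of the same variances so that
$$E\max_{k\le l}\Big|\sum_{i\le k}(Y_i-Y_i')\Big|^q\le C_q\sum_{i\le l}E|Y_i|^q .$$
For $n$ in block $m$ we have $E|K_n(\xi)|^q\le C\sum_{j\le m+1}2^{-j}V(2^{-j})^q$. Fix $\varepsilon>0$. For each such $n$ there is then a coupling with a standard Gaussian random walk $G$ for which
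$$P\Big(\max_{k\le2n}|S_{nk}-\sigma_nG(k)|>\varepsilon a_n\Big)\le\delta_m:=C\varepsilon^{-q}\sum_{j\le m+1}2^{-(m-j)(q/2-1)}\ell_j^{\,q}.\tag{12}$$
By (Q), $\sum\delta_m<\infty$. Put $v_n=n^{1/2}\sigma_n/a_n$.

For the upper bound, suppose $\Lambda<\lambda<\infty$ and $1<d\le2$. For large $i$, let $n_i$ minimize $v_n$ over $d^i\le n<d^{i+1}$. Then $\sum_i\exp(-\lambda^2/2v_{n_i}^2)<\infty$, and each block contains a bounded number of the $n_i$. Combine (12) with the inequality $P(\max_{k\le l}|G(k)|>z)\le2e^{-z^2/2l}$. The Borel–Cantelli lemma shows that eventually
$$\max_{k\le dn_i}|S_{n_ik}|\le(\lambda d^{1/2}+\varepsilon)a_{n_i}.$$
For $d^i\le n<d^{i+1}$ we have $a_{n_i}\le d^\gamma a_n$. Using (11) and letting $\varepsilon\downarrow0$, $d\downarrow1$, $\lambda\downarrow\Lambda$, we obtain $\limsup|S_{nn}|/a_n\le\Lambda$.

For the lower bound, suppose $0<\lambda<\lambda'<\Lambda$. Choose an integer $k\ge2$ with $\lambda(1-2^{1-k})^{-1/2}<\lambda'$. Let $n_m$ maximize $v_n$ in block $m$. The series $\sum_m\exp(-\lambda'^2/2v_{n_m}^2)$ diverges along some residue class modulo $k$.

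For $m$ in this class put $n=n_m$ and $n'=n_{m-k}$, so that $n'\le2^{1-k}n$. By (12), the event $F=\{S_{nn'}\ge-\varepsilon a_n\}$ has probability at least $\frac12-\delta_m$. On $F$, independence, (12) and the normal tail estimate give
$$P\big(S_{nn}>(\lambda-2\varepsilon)a_n\mid\xi_1,\dots,\xi_{n'}\big)\ge P(\sigma_nG(n-n')>\lambda a_n)-\delta_m\ge c\,e^{-\lambda'^2/2v_n^2}-\delta_m .$$
Lemma 3 and the Hewitt–Savage law yield $\limsup S_{nn}/a_n\ge\lambda-2\varepsilon$ a.s. The same argument applies to $-S_{nn}$.

Finally, (11) and $|K_n|\le V(p_n)=o(a_n)$ show that $S_{n+1,n+1}-S_{nn}=o(a_n)$. Also $a_{n+1}/a_n\to1$. If $\Lambda<\infty$, the sequence $S_{nn}/a_n$ is therefore bounded with increments tending to zero, so its limit set is an interval. ∎

## 4. The law of the iterated logarithm

It remains to control the extremes. For $\lambda>0$ let
$$\pi_n^0(\lambda)=P\{B(p_n)\nu([\xi,p_n))>\lambda a_n\},\qquad\pi_n^1(\lambda)=P\{B(1-p_n)\nu([1-p_n,\xi))>\lambda a_n\},$$
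$$\Sigma_e(\lambda)=\sum_nn^{r_e}\pi_n^e(\lambda)^{r_e+1}\quad(e=0,1),\qquad\Sigma=\Sigma_0+\Sigma_1 .$$
For the converse statements, $B$ must reflect the true size of the scores.

**Assumption 3 (Regular ends).** There is $c_0>0$ with the following properties. In some neighborhood of $0$, and in some neighborhood of $1$, $g$ is monotone, $J$ has constant sign, and $|J|\ge c_0B$. For large $n$,
$$|c_{n,r_0+1}|\ge c_0B(p_n)\quad\text{and}\quad|c_{n,n-r_1}|\ge c_0B(1-p_n).$$

Under Assumptions 1 and 3, $\sigma<\infty$ if and only if $V\in L^2$. Indeed, near each end the increments of $K$ are comparable to those of $\int B\,d\nu$.

The next two lemmas concern the left end, and their mirror images hold at the right end. We write $r=r_0$ and $\pi_n=\pi_n^0$. The set
$$I_n(\lambda)=\{s:B(p_n)\nu([s,p_n))>\lambda a_n\}$$
is empty or an interval starting at $0$, and its length is $\pi_n(\lambda)\le p_n$.

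**Lemma 4.** (a) *If (Q) holds and $\Sigma_0(\lambda)<\infty$, then $\limsup R_n^0/a_n\le C\lambda$ a.s., with $C$ independent of $\lambda$.*

(b) *Suppose Assumptions 1 and 3 hold and $\Sigma_0(\lambda)=\infty$. Let $\zeta_n$ be any Borel function of $(\xi_i\vee2p_n)_{i\le n}$. Then with positive probability there are infinitely many $n$ for which*
$$N_n(2p_n)=r+1\quad\text{and}\quad|nT_n-\zeta_n|>c_0\lambda a_n/2 .$$

*Proof.* (a) Let $n_m$ minimize $\pi_n(\lambda)$ in block $m$. Then $\sum_m(2^m\pi_{n_m}(\lambda))^{r+1}<\infty$. By the Borel–Cantelli lemma, eventually at most $r$ of $\xi_1,\dots,\xi_{2^{m+1}}$ lie in $I_{n_m}(\lambda)$. For $n$ in block $m$ this gives $\xi_{n,r+1}\notin I_{n_m}(\lambda)$, and hence
$$R_n^0\le C\lambda a_n+CV(2^{-m-1})=C\lambda a_n+o(a_n).$$

(b) Now let $n_m$ maximize $\pi_n(\lambda)$ in block $m$. The series $\sum_m(n_m\pi_{n_m}(\lambda))^{r+1}$ diverges along the even or the odd integers. For large $m$ of that parity put $n=n_m$ and $n'=n_{m-2}\le n/2$.

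The event $F=\{N_{n'}(2p_n)=0\}$ has probability at least $c$. Independently of $\xi_1,\dots,\xi_{n'}$, with probability at least $c$ exactly $r+1$ of $\xi_{n'+1},\dots,\xi_n$ lie in $(0,2p_n]$. On these two events, condition on all the $\xi_i\vee2p_n$, $i\le n$. Since the first $r$ weights vanish,
$$nT_n-\zeta_n=c_{n,r+1}\,g(\chi)+z,$$
where $z$ is fixed and $\chi$ is the maximum of $r+1$ independent uniform variables on $(0,2p_n)$.

For $s\in I_n(\lambda)$ and $s'\in[p_n,2p_n]$, monotonicity gives $|c_{n,r+1}||g(s')-g(s)|>c_0\lambda a_n$. Therefore $|c_{n,r+1}g+z|>c_0\lambda a_n/2$ throughout at least one of these two intervals. Each interval contains $\chi$ with probability at least $(\pi_n(\lambda)/2p_n)^{r+1}$. Thus, on $F$, the event in (b) has conditional probability at least $c(n\pi_n(\lambda))^{r+1}$ given $\xi_1,\dots,\xi_{n'}$. Lemma 3 completes the proof. ∎

**Lemma 5.** (a) *Suppose that for some $0\le\tau<\frac12$,*
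$$B(s)\le M(t/s)^\tau B(t),\qquad0<s\le t\le\tfrac12.\tag{13}$$
*If $\Sigma_0(\lambda)$ is finite for one $\lambda$, then it is finite for every $\lambda$. If (13) and its mirror image hold and $\Sigma(1)<\infty$, then (Q) holds.*

(b) *If $V\in L^2$ and*
$$B(t)\le M(t/s)^{r/2}B(s),\qquad0<s\le t\le\tfrac12,\tag{14}$$
*then $\Sigma_0(\lambda)<\infty$ for every $\lambda$ and every norming sequence.*

*Proof.* (a) Put $h_n=a_n/B(p_n)$ and $\epsilon=\frac12-\tau$. By (13),
$$h_{n'}\ge M^{-1}(n'/n)^\epsilon h_n\qquad\text{for }n'\ge n.$$
Given $\lambda$ and $\lambda'$, there is thus an integer $k$ such that $\pi_{n'}(\lambda')\le\pi_n(\lambda)$ whenever $n'\ge kn$. The first assertion follows by grouping the terms with $kn\le n'<k(n+1)$.

For the second assertion, let $n_m$ minimize $\pi_n(1)$ in block $m$, and put $y_m=2^m\pi_{n_m}(1)$. Then $\sum y_m^{r+1}<\infty$. For $j\ge2$ let
$$e_j=a_{2^j}^{-1}\int_{[2^{-j},2^{1-j}]}B\,d\nu .$$
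Call $d\in\{3,\dots,j\}$ admissible if $y_{j-d}<2^{-d}$. For such $d$ and $m=j-d$, we have $2^{-j}\notin I_{n_m}(1)$ and $2^{1-j}<p_{n_m}$. Hence
$$\nu([2^{-j},2^{1-j}])\le h_{n_m}\le C2^{-\epsilon d}h_{2^j},\qquad\text{so that}\qquad e_j\le C2^{-\epsilon d}.$$
For large $j$ the value $3$ is admissible. If $d$ is the largest admissible value, then either $d=j$ or $y_{j-d-1}\ge2^{-d-1}$. With $q=(r+2)/\epsilon$, both alternatives give
$$e_j^{\,q}\le C2^{-(r+2)d}\le C\Big(2^{-j}+\sum_{m<j}2^{m-j}y_m^{r+1}\Big).$$
Thus $\sum e_j^q<\infty$. The same holds, with some exponent, for the corresponding quantities $e_j'$ at the right end. Since $\ell_j\le\sum_{i\le j}2^{(i-j)/2}(e_i+e_i')$, Young's inequality gives (Q) with the larger exponent.

(b) For $s\in I_n(\lambda)$, (14) gives $\lambda a_1n^{1/2}<M(ns)^{-r/2}V(s)$. That is, $n^{r+1}<Cs^{-r}V(s)^2$. Since $\pi_n(\lambda)^{r+1}=(r+1)\int_{I_n(\lambda)}s^r\,ds$,
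$$\Sigma_0(\lambda)\le(r+1)\int_0^{1/2}s^r\sum_nn^r1\{n^{r+1}<Cs^{-r}V(s)^2\}\,ds\le C\int_0^{1/2}V^2\,ds .\qquad∎$$

Say that $T_n$ *obeys the bounded LIL* if, for some constants $z_n$,
$$P\Big(\limsup\frac{n|T_n-z_n|}{(2nLLn)^{1/2}}<\infty\Big)>0 .$$

**Theorem 3.** *Let $a_n=(2nLLn)^{1/2}$, and suppose Assumptions 1 and 2 hold.*

(i) *If $V\in L^2$ and $\Sigma(\lambda)<\infty$ for every $\lambda>0$, then*
$$n(T_n-\mu_n)=S_n+o(a_n)\quad\text{a.s.}\tag{15}$$
*In particular, $n(T_n-\mu_n)/a_n$ is a.s. relatively compact with limit set $[-\sigma,\sigma]$.*

(ii) *If $T_n$ obeys the bounded LIL, then $\sigma<\infty$.*

(iii) *Suppose Assumption 3 also holds. Then $T_n$ obeys the bounded LIL if and only if $\sigma<\infty$ and $\Sigma(\lambda)<\infty$ for some $\lambda>0$. When $\sigma<\infty$, (15) holds if and only if $\Sigma(\lambda)<\infty$ for every $\lambda>0$.*

(iv) *Suppose Assumption 3 holds and $B$ is regularly varying at both ends, with any real indices. Then $T_n$ obeys the bounded LIL if and only if $\sigma<\infty$ and $\Sigma(1)<\infty$. In that case the conclusions of* (i) *hold.*

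*Proof.* (i) Theorem 1 and Lemma 4(a) give (15). The limit set is that of $S_n/a_n$, which is $[-\sigma,\sigma]$ by the theorem of Hartman and Wintner [6] and Strassen [18].

(ii) We adapt the symmetrization proof of Strassen's converse to the LIL ([19], [4]). By the Hewitt–Savage law, $\limsup n|T_n-z_n|/a_n$ equals a finite constant $A$ a.s. Fix $0<\theta<\frac12$. Form a second uniform sequence $(\xi_i')$ by replacing each $\xi_i$ that lies in $[\theta,1-\theta]$ with an independent uniform variable on that interval. Let $T_n'$ be the resulting statistic. Then
$$\limsup n|T_n-T_n'|/a_n\le2A\quad\text{a.s.}$$

The observations outside $[\theta,1-\theta]$ have the same values and ranks in the two samples. Hence $T_n-T_n'$ is unchanged when $g$ is replaced by $g(\theta\vee t\wedge(1-\theta))$. For this function Assumption 2 still holds, $V$ is bounded, and $\pi_n^0=\pi_n^1=0$ for large $n$. Applying (i) to both samples gives
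$$n(T_n-T_n')=\sum_{i\le n}\big(K(\xi_i)-K(\xi_i')\big)+o(a_n)\quad\text{a.s.}$$
The summands are i.i.d., bounded and centered. By the classical LIL their variance satisfies
$$\frac1{1-2\theta}\int_\theta^{1-\theta}\!\!\int_\theta^{1-\theta}(K(s)-K(t))^2\,ds\,dt\le4A^2 .$$
Letting $\theta\downarrow0$ shows that $K\in L^2$.

(iii) If $\sigma<\infty$, then $V\in L^2$. If also $\Sigma(\lambda)<\infty$ for some $\lambda$, Theorem 1 and Lemma 4(a) give the bounded LIL. Conversely, the bounded LIL gives $\sigma<\infty$ by (ii). Lemma 4(b) and its mirror image, with $\zeta_n=nz_n$, give $\Sigma(\lambda)<\infty$ whenever $c_0\lambda/2>A$.

Sufficiency in the second assertion is (i). For necessity, suppose $\sigma<\infty$ and, say, $\Sigma_0(\lambda)=\infty$. Apply Lemma 4(b) with
$$\zeta_n=n\mu_n+\sum_{i\le n}\big(K(\xi_i\vee2p_n)-EK(\xi)\big).$$
When $N_n(2p_n)=r_0+1$ and $n$ is large,
$$|\zeta_n-n\mu_n-S_n|\le2(r_0+1)\max_{i\le n}V(w(\xi_i))=o(a_n).$$
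Thus (15) fails.

(iv) Consider either end. By Potter's bounds [2, Theorem 1.5.6], (13) holds there if the index exceeds $-\frac12$, and (14) holds if the index is negative, in each case with a suitable $M$. When $\sigma<\infty$, Lemma 5 therefore shows that the finiteness of $\Sigma(\lambda)$ does not depend on $\lambda$. Now apply (iii) and (i). ∎

**Corollary.** *Suppose Assumptions 1 and 2 hold with $\nu(H^c)=0$, that $V\in L^2$, and that (14) and its mirror image hold. Then $n(T_n-\mu_n)=S_n+o(n^{1/2})$ a.s.*

*Proof.* Use Theorem 1 and Lemmas 4(a) and 5(b) with $a_n=n^{1/2}$. ∎

**Theorem 4.** *Let $a_n$ be a norming sequence satisfying (7), and suppose Assumptions 1 and 2 hold. Let $\Lambda$ be given by (10).*

(i) *If (Q) holds and $\Sigma(\lambda)<\infty$ for every $\lambda>0$, then*
$$\limsup\pm\,n(T_n-\mu_n)/a_n=\Lambda\quad\text{a.s.}$$
*If $\Lambda<\infty$, the limit set is a.s. $[-\Lambda,\Lambda]$.*

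(ii) *Suppose Assumption 3 holds, together with (13) and its mirror image. If $\Sigma(1)<\infty$, the conclusions of* (i) *hold. If $\Sigma(1)=\infty$, then for all constants $z_n$,*
$$\limsup n|T_n-z_n|/a_n=\infty\quad\text{a.s.}$$

*Proof.* Part (i) follows from Theorems 1 and 2 and Lemma 4(a). If $\Sigma(1)<\infty$ in (ii), Lemma 5(a) supplies the hypotheses of (i). Otherwise Lemma 5(a) shows that one of $\Sigma_0,\Sigma_1$ is infinite for every $\lambda$. Lemma 4(b) and the Hewitt–Savage law then finish the proof. ∎

Theorem 4(ii) covers regularly varying scores with indices greater than $-\frac12$. For smaller indices we prove necessity only for the classical norming.

**Remark 2 (Relation to Wellner's theorem).** In [20], $B(t)=Mt^{-\beta_0}(1-t)^{-\beta_1}$. The step function $J_n$, equal to $c_{ni}$ on $((i-1)/n,i/n]$, satisfies $|J_n|\le B$. It is also assumed that $\int Bw^{(1-\delta)/2}\,d\nu<\infty$, where we may take $0<\delta<1$.

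These conditions and the smoothness assumption of [20] imply the hypotheses of Theorem 3(i), with $H=\emptyset$. Indeed, $V(s)\le Cs^{-(1-\delta)/2}$, so $V\in L^2$. For small $\eta>0$ and $s\ge n^{-1-\eta}$,
$$B(p_n)\nu([s,p_n))\le Cn^{\beta\eta+(1+\eta)(1-\delta)/2}=o(n^{1/2}).$$
Hence $\pi_n^0(\lambda)\le n^{-1-\eta}$ for large $n$, and similarly at the right end.

The other features of [20] can be added to Theorem 3(i) whenever $B$ has this form and $|J_n|\le B$.

*Centering.* Comparing $g$ with $g(p_{ni})$ on each interval $((i-1)/n,i/n]$ gives
$$n\Big|\mu_n-\int gJ_n\,dt\Big|\le CV(1/n)+n\int_{\{w\le1/n\}}wB\,d\nu=o(n^{1/2}).$$
The last step uses $V(t)=o(t^{-1/2})$ and a sum over dyadic intervals.

*Varying functions.* The statistic is linear in $g$. Suppose $f_n=g_n-g$ satisfies
$$|f_n(t)|\le Ct^{\beta_0+\delta-1/2}(1-t)^{\beta_1+\delta-1/2}\quad\text{and}\quad\int Bw^{(1-\delta)/2}\,d|f_n|\to0 .$$
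Then Theorem 4 of [20], with limit function $0$, gives $\sum_i c_{ni}f_n(\xi_{ni})-n\int f_nJ_n\,dt=o(a_n)$ a.s.

*Quantile terms.* Under Assumption 4 of [20] at a point $t_k\in(0,1)$, Bahadur's representation [1], $\xi_{n,\lfloor nt_k\rfloor+1}-t_k=-Z_n(t_k)/n+o(n^{-1/2})$ a.s., gives
$$n\{d_{nk}g_n(\xi_{n,\lfloor nt_k\rfloor+1})-d_kg_n(t_k)\}=-d_kg'(t_k)Z_n(t_k)+o(a_n).$$
These terms add bounded i.i.d. summands to $S_n$, and the resulting variance is the one given in [20].

Thus Wellner's conclusion remains valid when his conditions on $g$ are replaced by the weaker hypotheses of Theorem 3(i), his power bound being imposed only on $g_n-g$.

## 5. Examples

In these examples $g=F^{-1}$ and, apart from trimming, $c_{ni}=J(p_{ni})$. Assumptions 1–3 hold with $H=(0,1)$.

**Example 1 (Power scores).** Let $T_n=n^{-1}\sum_{i>r}p_{ni}^\rho X_{ni}$, with $\rho$ real and $J(t)=B(t)=t^\rho$. Lemma 5(b) always applies at the right end.

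If $r\ge2\rho$, it also applies at the left end. The LIL then holds if and only if $\sigma<\infty$, and in that case the Corollary applies.

If $\rho>0$, the LIL holds if and only if $\sigma<\infty$ and
$$\sum_nn^r\,P\big(X<-n^\rho(nLLn)^{1/2}\big)^{r+1}<\infty .$$
To see this, note that $\sigma<\infty$ gives $|g(p_n)|\le C+p_n^{-\rho}V(p_n)=o(n^{\rho+1/2})$. For large $n$ the displayed probability therefore lies between $\pi_n^0(2)$ and $\pi_n^0(\frac12)$. Now use Lemma 5(a) and Theorem 3(iv).

**Example 2 (Normal scores).** Let $J=(\Phi^{-1})^k$, where $\Phi$ is the standard normal df and $k\ge0$ is an integer. The LIL holds if and only if $EX^2(L|X|)^k<\infty$.

Take $B=(1+|\Phi^{-1}|)^k$, so that (14) holds with $r=0$ and $B^2\asymp(\log1/w)^k$. By Theorem 3 the LIL is equivalent to $V\in L^2$. With $\Delta(t)=\nu([t,1-t])$ we have $\Delta\le V$ and
$$cB(t)\big(\Delta(t)-\Delta(t^{1/2})\big)\le V(t)\le B(t)\Delta(t),\qquad t<\tfrac14 .$$
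Also $\int_0^{1/4}B(t)^2\Delta(t^{1/2})^2\,dt\le C\int\Delta^2$. Hence $V\in L^2$ if and only if $\int g^2(\log1/w)^k\,dt<\infty$. This is equivalent to the stated moment condition. In one direction use $|g|\le Cw^{-1/2}$, and in the other split the integral according to whether $|g|\le w^{-1/4}$.

The case $k=0$ is the Hartman–Wintner law together with its converse, which the theorem of [20] does not reach.

**Example 3 (Borderline tails).** In Example 1 let $\rho>-\frac12$. Let $g$ be nondecreasing, constant near $1$, and equal to $-t^{-1/2-\rho}(\log1/t)^{-\theta}$ near $0$. Then
$$K(t)\sim-(1+2\rho)\,t^{-1/2}(\log1/t)^{-\theta}\qquad(t\downarrow0).$$
For $a_n=(2nLLn)^{1/2}(Ln)^\kappa$ with $\kappa\ge0$ and $\theta+\kappa>0$, inverting $g$ gives
$$\pi_n^0(1)\asymp n^{-1}\{(Ln)^{2\theta+2\kappa}LLn\}^{-1/(1+2\rho)} .$$

(a) Let $\theta>\frac12$ and $\kappa=0$. Then $\sigma<\infty$, but the LIL holds if and only if $2\theta(r+1)>1+2\rho$. Whenever $r<2\rho$, there are thus distributions with finite asymptotic variance for which no centering gives a bounded LIL. In particular, the exponent $r/2$ in (14) cannot be increased.

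(b) Let $\theta<\frac12$ and $\kappa=\frac12-\theta$. Then $\sigma=\infty$ and $\sigma_n^2\sim s^2(Ln)^{1-2\theta}$, where $s=(1+2\rho)(1-2\theta)^{-1/2}$. Hence $\Lambda=s$. By Theorem 4, $n(T_n-\mu_n)/a_n$ is a.s. relatively compact with limit set $[-s,s]$ if $r>2\rho$, and is a.s. unbounded otherwise.

On the other hand, $\sum P(|K(\xi)|>\lambda a_n)=\infty$ for every $\lambda$, so $\limsup|S_n|/a_n=\infty$ a.s. For $-\frac12<\rho<0$, the untrimmed statistic therefore obeys a law of the iterated logarithm with this norming, while its usual linear approximation does not. This is why Theorem 1 is stated for Winsorized sums.
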